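\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{pro}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]

\begin{document}

\title{\bf The Worst-Case Dimension Limit for Estimation and Variable Selection in Doubly Truncated Regression with Known Window Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly truncated responses are recorded only when they fall in a window. We ask how many covariates such data can support when individual regression coefficients are of interest and the error distribution is unknown. Each window is assumed to contain a known interval, of common length, that covers the regression function with a margin. The errors are either strongly log-concave on a bounded range, or of arbitrary shape provided that the intervals are wide relative to the error scale and to the uncertainty in the regression function. Over orthonormal designs with leverages of order $p/n$, the worst-case minimax error for one coefficient is shown to be of order $n^{-1/2}+\exp\{-\Theta(n/p)\}$. Root-$n$ estimation is thus possible up to $p\asymp n/\log n$ and no further, and consistency requires $p=o(n)$. The upper bound is attained by a redescending fit to disjoint pairs of observations. For $p\leqslant cn/\log n$, this fit gives valid Wald intervals when the errors are continuous, and an oracle selection procedure when the nonzero coefficients are not too small. The lower bound holds even for a known error density, whenever that density is a positive polynomial on the relevant range.
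\end{abstract}

\section{Introduction}

In astronomical surveys and disease registries, a subject often enters the sample only if its response lies between a lower and an upper limit. The limits may vary with the covariates, and nothing is learned about the other subjects. This is double truncation. The quasar data of Efron and Petrosian (1999) are a standard example. Least squares is biased for such data, and the bias depends on the error distribution, which is rarely known.

For a fixed number $p$ of covariates, several corrections avoid modelling the errors. Under one-sided truncation, Bhattacharya et al. (1983) restricted the Mann-Whitney statistic to comparable pairs. Powell (1986) trimmed symmetric errors, and Lee (1993) used a loss that is flat outside a fixed range. Honor\'e (1992) and Honor\'e and Powell (1994) obtained the required symmetry from pairwise differences. Ying et al. (2020) carried the comparable-pair approach over to double truncation.

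Less is known when $p$ grows with the sample size $n$. Zheng et al. (2021), whose work is our starting point, added an adaptive LASSO penalty to the loss of Ying et al. (2020). They stated asymptotic normality and the oracle property for $p=o(\sqrt n/\log n)$. For normal errors, Daskalakis et al. (2019, 2020) and Kouridakis et al. (2026) gave efficient algorithms with bounds on the Euclidean error of the whole coefficient vector. Such bounds do not yield root-$n$ accuracy for one coefficient when $p$ diverges. With complete data and finite error variance, least squares has that accuracy for every orthonormal design. It is natural to ask how much of this survives truncation.

The obstacle is the bias of a nonlinear fit with many parameters. For complete data it was studied by Huber (1973) and Mammen (1989); see also Lei et al. (2018). Lin et al. (2024) showed that the jackknife extends root-$n$ inference for smooth estimating equations from about $n^{1/2}$ to about $n^{2/3}$ parameters. Bonhomme et al. (2026) remove the bias to any fixed order, using a parametric likelihood and its derivatives. In panels with $T$ periods, Chernozhukov et al. (2013) found identified sets for average effects that shrink exponentially in $T$. To our knowledge, the attainable dimension has not been determined for truncated regression with unknown errors.

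We determine it under the conditions of Section 2. These require known intervals inside the windows that cover the regression function with a margin. They also require either locally strongly log-concave errors or sufficiently wide intervals. In the second case the errors need no density, moment or symmetry. For every fixed design whose largest leverage $h$ is below a constant, we construct an estimator whose standardized coefficients have error
\[
O\big(n^{-1/2}+e^{-c/h}\big).
\]
For balanced designs, $h\asymp p/n$, so root-$n$ estimation extends to $p\leqslant cn/\log n$. We then prove that the exponential term cannot be removed. There are balanced orthonormal designs with $p$ proportional to $n$ in which a coefficient of constant size cannot be told from zero. This can happen with an arbitrarily small fixed truncation probability.

The construction changes the way pairs are compared. Whether two observations are comparable in the usual sense depends on the unknown coefficients. We instead use disjoint pairs and weight each pair by a function of the observed \emph{sum} of its responses. Near the truth, the whole loss function is then symmetric in distribution. This cancels the bias to all orders at once, and no feature of the error distribution has to be estimated.

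Section 2 sets out the model and the conditions. Section 3 gives the estimator, its computation, its large sample properties, the selection procedure and the lower bound. Section 4 contains some remarks, and the proofs are collected in the Appendix.

\section{Notation, model specification, and conditions}

The latent response is $\tilde Y=\alpha_0+\beta_0^\top\tilde X+\tilde\varepsilon$, where $\beta_0\in\mathbb R^p$. The error $\tilde\varepsilon$ has distribution $F$ and is independent of $(\tilde X,\tilde L,\tilde R)$. A subject is recorded when $\tilde L<\tilde Y<\tilde R$. Write $(Y_i,X_i,L_i,R_i)$, $i=1,\ldots,n$, for the recorded data, and $\mu_i=\alpha_0+\beta_0^\top X_i$. We condition on all the $(X_i,L_i,R_i)$. The $Y_i$ are then independent, and
\begin{equation}\label{model}
\Prob(Y_i\in dy)=P_i^{-1}I\{L_i<y<R_i\}\,\Prob(\mu_i+\tilde\varepsilon\in dy),
\end{equation}
where $P_i=\Prob(L_i<\mu_i+\tilde\varepsilon<R_i)\leqslant1$. With $\bar X$ the mean of the $X_i$, put
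\[
\Sigma=\frac1n\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^\top,\qquad
h=\max_i\,(X_i-\bar X)^\top(n\Sigma)^{-1}(X_i-\bar X).
\]
The leverages sum to $p$, so $h\geqslant p/n$. The Euclidean and operator norms are written $\|\cdot\|$, and $\|u\|_*=(u^\top\Sigma^{-1}u)^{1/2}$. We use three conditions.

\medskip
\noindent{\it C1}. The matrix $\Sigma$ is nonsingular.

\noindent{\it C2}. There are known constants $0<b<w$ and known numbers $m_1,\ldots,m_n$ such that $(m_i-w,m_i+w)\subset(L_i,R_i)$ and $|\mu_i-m_i|\leqslant b$ for all $i$.

\noindent{\it C3}. One of the following holds.
\begin{enumerate}[(a)]
\item On $[-2w,2w]$, $F$ has a density $f\geqslant f_0>0$, and $\log f(t)+\kappa t^2/2$ is concave there for some $\kappa>0$.
\item $F([-b,b])\geqslant\pi_0>0$ and $w\geqslant C_0\pi_0^{-4}b$, where $C_0\geqslant8$ is an absolute constant fixed in the proof of Lemma \ref{lem:pair}.
\end{enumerate}

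Condition {\it C2} is the overlap condition of the title. It implies that the residual windows $(L_i-\mu_i,R_i-\mu_i)$ share an interval. If all windows have the same length, we may take their midpoints as the $m_i$. Then {\it C2} says only that the regression function stays inside the windows with a known margin. In general the windows may be unequal or unbounded. The $m_i$ may also come from an independent preliminary fit, after which the observations whose windows do not contain $(m_i-w,m_i+w)$ are discarded.

The normal, logistic and extreme value distributions satisfy {\it C3}(a) for every $w$. Condition {\it C3}(b) permits multimodal, discrete and heavy-tailed errors. Some restriction is necessary, because $\beta_0$ is not identified if the density is exponential throughout the relevant range. Our conditions and those of Zheng et al. (2021) are not nested. They do not assume {\it C2}, while we assume neither a differentiable density nor any property of the limiting loss.

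Unless stated otherwise, $c$, $C$ and $h_0$ denote positive constants that depend only on $(b,w,f_0,\kappa)$ under {\it C3}(a), and only on $(b,w,\pi_0)$ under {\it C3}(b). Their values may change between occurrences.

\section{Main results of estimation and variable selection}

\subsection{The method of estimation}

Divide the observations into $N=\lfloor n/2\rfloor$ disjoint pairs, without looking at the responses. If the $k$th pair is $(i,j)$, let
\[
Z_k=\frac{X_i-X_j}2,\quad D_k=\frac{Y_i-Y_j}2,\quad d_k=\frac{m_i-m_j}2,\quad
S_k=\frac{Y_i+Y_j-m_i-m_j}2 .
\]
The pairing must retain a fixed share of the information in the design:
\begin{equation}\label{pairing}
Q:=\sum_{k=1}^NZ_kZ_k^\top\succeq\frac n{16}\,\Sigma .
\end{equation}
This can be checked from the covariates. The next result, proved in Appendix A.1, shows that it can always be arranged.

\begin{pro}\label{pro1}
If {\it C1} holds and $p\leqslant(n-1)/18$, then some pairing satisfies \eqref{pairing}. In particular, this is so when $h\leqslant1/36$.
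\end{pro}

We fix such a pairing from now on. Let $a=\min\{b,(w-b)/4\}$ and $s=w-b-3a>0$. Let $K$ be the density of the mean of six independent uniform variables on $[-1,1]$. It is even, four times continuously differentiable, nonincreasing on $[0,1]$, and zero outside $(-1,1)$. Define
\[
\rho(t)=-K(t/a),\qquad \omega(t)=(1-|t|/s)_+^2 .
\]
Let $\Pi$ be the convex function with $\Pi(0)=\Pi'(0)=0$ and $\Pi''(t)=\min\{1,(|t|-b-a)_+/a\}$. Put $\Lambda=128w^2a^{-2}\|\rho''\|_\infty$. Our loss function is
\begin{equation}\label{loss}
l_n(\beta)=\sum_{k=1}^N\Big\{\omega(S_k)\rho(D_k-\beta^\top Z_k)+\Lambda\Pi(\beta^\top Z_k-d_k)\Big\}.
\end{equation}
The second term vanishes near $\beta_0$. It keeps the fitted values from drifting out of the windows, where the first term is flat. Under {\it C3}(a), $\hat\beta$ denotes \emph{any stationary point} of $l_n$. Under {\it C3}(b), it denotes any global minimizer. The choice is taken to be measurable.

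The bounded loss goes back to Lee (1993) for truncated data and to Croux et al. (1994) for pairwise differences. The particular form \eqref{loss} has the following purpose. Near $\beta_0$, the $k$th summand involves the two errors only on a region that lies inside the truncation limits and is unchanged when the errors are exchanged. The exchange preserves $S_k$ and reverses the sign of $D_k-\beta_0^\top Z_k$. Since the pairs are disjoint, these exchanges can be made independently.

\subsection{The algorithm}

With $M_0=\|\rho''\|_\infty+\Lambda$, we have $\nabla^2l_n\preceq M_0Q$ everywhere. From any initial value, iterate
\[
\beta^{(t+1)}=\beta^{(t)}-(M_0Q)^{-1}\nabla l_n(\beta^{(t)}).
\]
Each step is a least squares calculation with the same matrix $Q$. It lowers the loss by at least $\nabla l_n^\top Q^{-1}\nabla l_n/(2M_0)$. Since $l_n$ is bounded below and tends to infinity with $\|\beta\|$, the iterates are bounded and every limit point is stationary. Under {\it C3}(a), all the results below therefore apply to any limit point. We make no such computational claim under {\it C3}(b).

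\subsection{Large sample properties}

Our main upper bound is non-asymptotic, and the dimension enters it only through $h$. Let $A_n=\E\nabla^2l_n(\beta_0)$ and $\psi_k=\omega(S_k)\rho'(D_k-\beta_0^\top Z_k)$.

\begin{thm}\label{thm1}
Suppose that {\it C1} to {\it C3} hold and $h\leqslant h_0$. Then, for every $u\in\mathbb R^p$,
\begin{align}
\big[\E\{u^\top(\hat\beta-\beta_0)\}^2\big]^{1/2}&\leqslant C\|u\|_*\big(n^{-1/2}+e^{-c/h}\big),\label{risk}\\
\big|\E\,u^\top(\hat\beta-\beta_0)\big|&\leqslant C\|u\|_*\,e^{-c/h}.\label{bias}
\end{align}
Moreover, $u^\top(\hat\beta-\beta_0)$ differs from $u^\top A_n^{-1}\sum_kZ_k\psi_k$ by a term whose root mean square is at most $C\|u\|_*\{(h/n)^{1/2}+e^{-c/h}\}$.
\end{thm}

Theorem \ref{thm1} allows $p$ to be a small constant multiple of $n$. In that regime $l_n$ need not be convex even at $\beta_0$, and some fitted values may be far from the truth. The proof shows that, in expectation, only an exponentially small fraction of the pairs is responsible.

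\subsection{Variance estimation and variable selection}

When $h$ is a small multiple of $1/\log n$, the exponential term is negligible and the ordinary sandwich formula applies. Let
\[
\hat A=\nabla^2l_n(\hat\beta),\qquad
\hat V=\sum_{k=1}^N\omega(S_k)^2\rho'(D_k-\hat\beta^\top Z_k)^2Z_kZ_k^\top .
\]

\begin{thm}\label{thm2}
Suppose that {\it C1} to {\it C3} hold with fixed constants and a fixed continuous $F$. There is $c_1>0$ such that, if $h\log n\leqslant c_1$, then for every sequence of nonrandom nonzero vectors $u_n$,
\[
\frac{u_n^\top(\hat\beta-\beta_0)}{(u_n^\top\hat A^{-1}\hat V\hat A^{-1}u_n)^{1/2}}
\]
converges in distribution to $N(0,1)$ as $n\to\infty$.
\end{thm}

Since each coefficient is estimated accurately, thresholding is enough for selection. Let $s_j=\{(\Sigma^{-1})_{jj}\}^{1/2}$, $\mathcal M^\ast=\{j:\beta_{0,j}\ne0\}$, and $\mathcal M_\lambda=\{j:|\hat\beta_j|>\lambda s_j\}$.

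\begin{thm}\label{thm3}
Suppose that {\it C1} to {\it C3} hold and $h\leqslant h_0$.

\noindent i) Let $0<\eta<1$ and $\lambda\geqslant C\big[\{\log(4p/\eta)/n\}^{1/2}+\eta^{-1/2}e^{-c/h}\big]$. With probability at least $1-\eta$,
\[
\{j:|\beta_{0,j}|>2\lambda s_j\}\subset\mathcal M_\lambda\subset\mathcal M^\ast .
\]
ii) Let $h\log n\leqslant c_1$, $\lambda\geqslant C(\log n/n)^{1/2}$, and $|\beta_{0,j}|>2\lambda s_j$ for all $j\in\mathcal M^\ast$. Then $\Prob(\mathcal M_\lambda=\mathcal M^\ast)\geqslant1-1/n$. If $F$ is fixed and continuous, the estimator refitted on $\mathcal M_\lambda$ satisfies the conclusion of Theorem \ref{thm2} for the true submodel.
\end{thm}

Part ii) is the oracle property. For balanced designs it covers $p\leqslant cn/\log n$, with no separate bound on the number of nonzero coefficients.

\subsection{The limit on the dimension}

We now show that no method avoids the exponential term, even if $F$ is known.

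\begin{thm}\label{thm4}
Fix $0<b<w$ and $0<\eta<1$. Let the error density $f$ agree on $[-2w,2w]$ with a positive nonconstant polynomial. There are $c,C>0$, depending only on $(b,w,\eta,f)$, with the following property. For all $p\geqslant1$ and $n\geqslant2(p+1)$, there exist a design with $\Sigma=I$, $h\leqslant4p/n$ and all windows equal to $(-w,w)$, a number $\lambda$ with
\[
|\lambda|\geqslant c\big(n^{-1/2}+e^{-Cn/p}\big),
\]
and two priors on the values of $(\alpha,\beta)$ that satisfy {\it C2} with $m_i=0$. One prior is carried by $\{\beta_1=0\}$ and the other by $\{\beta_1=\lambda\}$. The two resulting distributions of the data are within $\eta$ in total variation.
\end{thm}

Thus every estimator of $\beta_1$ errs by at least $|\lambda|/2$, with probability at least $(1-\eta)/2$, at some parameter value. Likewise, for any rule that decides whether to select the first covariate, the largest false inclusion probability and the largest omission probability at $\beta_1=\lambda$ add up to at least $1-\eta$. No sparsity or minimal size is imposed here on the other coefficients.

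The densities in Theorem \ref{thm4} approximate any positive continuous density uniformly on $[-2w,2w]$. A simple family is $f(t)\propto\{1-t^2/(9w^2)\}_+^m$, $m=1,2,\ldots$. Each member satisfies {\it C3}(a) for suitable $(f_0,\kappa)$. As $m$ grows, $F([-b,b])$ tends to one and the truncation probability tends to zero.

To combine the two bounds, let $\mathcal F$ be the class defined by {\it C3}(a) or by {\it C3}(b), with fixed constants. Define
\[
\mathcal R(n,p)=\sup_{\rm design}\ \inf_{\tilde\beta_1}\ \sup_{\alpha_0,\beta_0,F}\E|\tilde\beta_1-\beta_{0,1}| .
\]
The outer supremum is over covariates with $\Sigma=I$ and $h\leqslant4p/n$, and over windows and centres with $(m_i-w,m_i+w)\subset(L_i,R_i)$. The inner one is over $F\in\mathcal F$ and the parameters satisfying {\it C2}.

\begin{cor}\label{cor1}
Suppose that $\mathcal F$ contains a density of the type in Theorem \ref{thm4}. Then, for all $p\geqslant1$ and $n\geqslant2(p+1)$,
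\[
c\big(n^{-1/2}+e^{-Cn/p}\big)\leqslant\mathcal R(n,p)\leqslant C\big(n^{-1/2}+e^{-cn/p}\big).
\]
Hence $\mathcal R(n,p)\to0$ if and only if $p/n\to0$. There are also $c',C'>0$ such that $\mathcal R(n,p)\asymp n^{-1/2}$ for $p\leqslant c'n/\log n$, while $\mathcal R(n,p)\geqslant cn^{-1/4}$ for $p\geqslant C'n/\log n$.
\end{cor}

\section{Concluding remarks}

Under {\it C1} to {\it C3}, and in the worst case over balanced designs, root-$n$ estimation of a coefficient needs an order of $\log n$ observations per covariate, and this many suffice. An unknown and irregular error distribution gives the same order as a known polynomial density. The upper bounds use \eqref{model} only on the intervals $(m_i-w,m_i+w)$. They therefore hold unchanged for responses that are censored outside these intervals.

The lower bound concerns the worst design. Special structure can do better, as when Honor\'e (1992) removes one-way fixed effects exactly. We have not matched the two constants in the exponent, and we do not claim that \eqref{loss} is efficient. Its tuning constants were chosen for the proofs and have not been studied numerically. It remains open whether the same rate holds for all designs when one does not know which windows cover the regression function.

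\appendix
\section{Appendix}

\subsection{More details on the pairing}

For a positive semidefinite $n\times n$ matrix $B$ with $B\mathbf 1=0$, let $\lambda_1,\ldots,\lambda_{n-1}$ be its eigenvalues on $\mathbf 1^\perp$, and put $G_B(x)=(n-1)^{-1}\sum_i(x-\lambda_i)^{-1}$. We use the following result of Marcus et al. (2018), obtained by combining Theorems 2.7, 3.4 and 4.1 and Lemma 3.5 of the arXiv version. If $B_1,B_2$ are two such matrices, and $x_j>\|B_j\|$ and $G_{B_j}(x_j)\leqslant y$ for $j=1,2$, then some permutation matrix $P$ satisfies
\[
\|B_1+PB_2P^\top\|\leqslant x_1+x_2-1/y .
\]

\noindent{\it Proof of Proposition \ref{pro1}}: Let $B_1$ be the orthogonal projector onto the span of the centred covariate columns. Let $B_2$ project onto the vectors that sum to zero and are constant on each of $\{1,2\},\{3,4\},\ldots$. Their ranks are at most $(n-1)/18$ and $(n-1)/2$. Hence $G_{B_1}(9/8)\leqslant4/9+8/9=4/3$ and $G_{B_2}(3/2)\leqslant1+1/3=4/3$. For some $P$ it follows that $\|B_1+PB_2P^\top\|\leqslant15/8$.

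Take the pairing given by $P$. For a unit vector $v$ in the range of $B_1$,
\[
\frac12\sum_{{\rm pairs}\ (i,j)}(v_i-v_j)^2=1-v^\top PB_2P^\top v\geqslant\frac18 .
\]
This is \eqref{pairing}. The last assertion follows from $p\leqslant nh$.\qed

\subsection{Proof of the large sample properties}

Put $z_k=Q^{-1/2}Z_k$ and $\delta=Q^{1/2}(\beta-\beta_0)$, and let $\hat\delta$ correspond to $\hat\beta$. By \eqref{pairing}, $\|z_k\|^2\leqslant16h$ and
\begin{equation}\label{scale}
\|Q^{-1/2}u\|\leqslant4n^{-1/2}\|u\|_* .
\end{equation}
In this subsection we write $h$ for $16h$, which affects only the constants. Thus
\[
\sum_kz_kz_k^\top=I,\qquad\|z_k\|^2\leqslant h,\qquad\Big\|\sum_ky_kz_k\Big\|^2\leqslant\sum_ky_k^2\quad\mbox{for all real }y_k .
\]
For the $k$th pair $(i,j)$, let
\[
e_k=D_k-\beta_0^\top Z_k,\qquad\vartheta_k=\beta_0^\top Z_k-d_k,\qquad o_k=(\mu_i+\mu_j-m_i-m_j)/2 .
\]
By {\it C2}, $|\vartheta_k|\leqslant b$ and $|o_k|\leqslant b$. The loss becomes $l(\delta)=\sum_kg_k(z_k^\top\delta)$, where the functions
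\[
g_k(t)=\omega(S_k)\rho(e_k-t)+\Lambda\Pi(\vartheta_k+t)
\]
are independent. Let $M$ be a constant that bounds $|\rho'|$, $|\rho''|$, $|\rho'''|$, $|g_k''|$ and the Lipschitz constant of $g_k''$.

The two cases of {\it C3} are treated together. Let $\nu$ be the uniform distribution on $[0,1]$ in case (a), and let it have density $2(1-x)$ on $[0,1]$ in case (b). Define
\begin{equation}\label{phi}
\phi_k(v;t)=v^2\int g_k''(t+xv)\,\nu(dx)=
\begin{cases}
v\{g_k'(t+v)-g_k'(t)\}&\mbox{in case (a)},\\
2\{g_k(t+v)-g_k(t)-vg_k'(t)\}&\mbox{in case (b)},
\end{cases}
\end{equation}
and $\phi_k(v)=\phi_k(v;0)$. Put $t_0=2a+2b$.

Five lemmas lead to Theorem \ref{thm1}. The first contains all that they need from the truncation model.

\begin{lem}\label{lem:pair}
i) There are variables $W_k\in[0,1]$, $T_k\geqslant0$ and independent uniform signs $\sigma_k$ such that
\[
g_k(t)=W_k\rho(T_k-\sigma_kt)\qquad\mbox{for }|t|\leqslant a .
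\]
The signs are independent of the $\sigma$-field $\cG$ generated by all the $(W_k,T_k)$.

\noindent ii) There is a constant $\gamma\in(0,\|\rho''\|_\infty]$ such that $\E\phi_k(t)\geqslant\gamma t^2$ for all $t$. For $|t|\geqslant t_0$, we always have $\phi_k(t)\geqslant3\|\rho''\|_\infty t^2$.
\end{lem}

\noindent{\it Proof}: Let $\varepsilon=Y_i-\mu_i$ and $\varepsilon'=Y_j-\mu_j$. Then $S_k=o_k+(\varepsilon+\varepsilon')/2$ and $e_k=(\varepsilon-\varepsilon')/2$. The numbers $Y_i-m_i$ and $Y_j-m_j$ equal $S_k\pm(\vartheta_k+e_k)$. Since $s+b+3a=w$, the region
\begin{equation}\label{region}
|S_k|<s,\qquad|\vartheta_k+e_k|<b+3a
\end{equation}
of the $(\varepsilon,\varepsilon')$ plane lies within both windows. On it, $(\varepsilon,\varepsilon')$ has distribution $(F\times F)/(P_iP_j)$, and $|\varepsilon|,|\varepsilon'|<2w$.

The subregion $\{|S_k|<s,\ |e_k|<2a\}$ is invariant under exchange of $\varepsilon$ and $\varepsilon'$. Let $I_k$ be its indicator, $W_k=I_k\omega(S_k)$ and $T_k=I_k|e_k|$. Then $(W_k,I_ke_k)$ and $(W_k,-I_ke_k)$ have the same distribution. Let $\sigma_k$ be the sign of $I_ke_k$, decided by an independent coin when $T_k=0$. For $|t|\leqslant a$, the penalty in $g_k(t)$ vanishes, and so does the first term unless $I_k=1$. This proves i).

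For ii), call $t$ admissible if $|\vartheta_k+t|<b+2a$. The admissible values form an interval that contains $0$ and lies in $(-t_0,t_0)$.

\emph{Inadmissible $t$.} Suppose that $y=\vartheta_k+t\geqslant b+2a$; the other sign is handled in the same way. Then $0<t\leqslant y+b$. We have $\Pi''(\vartheta_k+xt)\geqslant1/2$ whenever $1-x\leqslant(y-b-3a/2)/(y+b)$, and this ratio is at least $a/(4w)$. Hence $\int\Pi''(\vartheta_k+xt)\nu(dx)\geqslant a^2/(32w^2)$. The choice of $\Lambda$ gives $\phi_k(t)\geqslant3\|\rho''\|_\infty t^2$.

\emph{Admissible $t$.} Now $\omega(S_k)\rho(e_k-t)$ vanishes outside \eqref{region}. Its mean is $\Psi(t)/(P_iP_j)$, where
\[
\Psi(t)=\iint\omega\Big(o_k+\frac{\varepsilon+\varepsilon'}2\Big)\rho\Big(\frac{\varepsilon-\varepsilon'}2-t\Big)F(d\varepsilon)F(d\varepsilon')
\]
is an even function. The penalty is convex and $P_iP_j\leqslant1$. It therefore suffices to show $t\Psi'(t)\geqslant\gamma t^2$ in case (a), and $2\{\Psi(t)-\Psi(0)\}\geqslant\gamma t^2$ in case (b). We give the argument for $t>0$; negative $t$ is symmetric.

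In case (a), let $q(e)=2\int\omega(o_k+y)f(y+e)f(y-e)\,dy$. Then
\[
\Psi'(t)=\int_0^a\rho'(x)\{q(t-x)-q(t+x)\}\,dx .
\]
Fix $0<x<a$ and $y$ with $|o_k+y|<s$. Both $y\pm(t+x)$ lie in $[-2w,2w]$. So the function $\log f(y+e)+\log f(y-e)+\kappa e^2$ is even and concave for $|e|\leqslant t+x$, and is nonincreasing in $|e|$. The product $f(y+e)f(y-e)$ at $e=t-x$ thus exceeds its value at $e=t+x$ by at least $(e^{4\kappa tx}-1)f_0^2$. Since $\rho'\geqslant0$ on $[0,a]$, we obtain
\[
\Psi'(t)\geqslant8\kappa f_0^2\,t\int\omega(y)\,dy\int_0^ax\rho'(x)\,dx ,
\]
as required.

In case (b), $a=b$. Rescale so that $a=b=1$; then $t\leqslant4$ and $s=w-4\geqslant4$. Let $\Psi_0$ be defined like $\Psi$, with the weight replaced by $\{\omega(\varepsilon)\omega(\varepsilon')\}^{1/2}$. For arguments in $[-4,4]$, both integrands vanish unless $|\varepsilon-\varepsilon'|/2\leqslant5$. There the weights differ by at most $12/s$, because $\omega^{1/2}\leqslant1$ is $(1/s)$-Lipschitz. So $|\Psi''-\Psi_0''|\leqslant12\|K''\|_\infty/s$ on $[-4,4]$. As both functions are even,
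\begin{equation}\label{localize}
2\{\Psi(t)-\Psi(0)\}\geqslant2\{\Psi_0(t)-\Psi_0(0)\}-12\|K''\|_\infty t^2/s .
\end{equation}
Write $K=K_0*K_0$, where $K_0$ is an even density on $[-1/2,1/2]$. Let
\[
H(y)=\int K_0(y-\varepsilon/2)\,\omega(\varepsilon)^{1/2}F(d\varepsilon),\qquad
\mathcal N(t)=\|H-H(\cdot-t)\|_{L^2}.
\]
Then $\Psi_0(t)=-\int H(y)H(y-t)\,dy$, and so $2\{\Psi_0(t)-\Psi_0(0)\}=\mathcal N(t)^2$. Also $H\geqslant0$, $\int H\leqslant1$ and $\int_{-1}^1H\geqslant\pi_0/2$.

Take $j=\lceil2/t\rceil\leqslant4/t$. The intervals $(-1,1)-mjt$, $1\leqslant m\leqslant\lceil4/\pi_0\rceil$, are disjoint. The integral of $H$ over one of them is thus at most $\pi_0/4$. For that $m$, the Cauchy-Schwarz and triangle inequalities give
\[
\pi_0/4\leqslant\sqrt2\,\mathcal N(mjt)\leqslant\sqrt2\,mj\,\mathcal N(t)\leqslant20\sqrt2\,\mathcal N(t)/(\pi_0t).
\]
Hence $\mathcal N(t)^2\geqslant\pi_0^4t^2/12800$. If the absolute constant $C_0$ is large enough, the subtracted term in \eqref{localize} is at most half of this.\qed

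\medskip
A matrix Chernoff bound for the Hessian would require $h\log p$ to be small. The next lemma avoids this at the cost of a few exceptional terms. Its proof adapts the barrier method of Batson et al. (2012), with an inverse-power potential as in Allen-Zhu et al. (2015).

\begin{lem}\label{lem:barrier}
Let $\xi_1,\ldots,\xi_N$ be independent with mean zero and $|\xi_k|\leqslant1$. Let $0<\epsilon<1$ and $h\leqslant\epsilon^2/16$. There is a random set $\cB$, with the event $\{k\in\cB\}$ determined by $\xi_1,\ldots,\xi_{k-1}$, such that
\[
\sum_{k\notin\cB}\xi_kz_kz_k^\top\succeq-2\epsilon I\qquad\mbox{and}\qquad\E|\cB|\leqslant Cp\,e^{-c/h}.
\]
Here $c$ and $C$ depend only on $\epsilon$.
\end{lem}

\noindent{\it Proof}: Let $B\succ0$, $z\ne0$, $\tau=z^\top B^{-1}z$, and let $q\geqslant1$ be an integer. If $1+y\tau>0$, then $B+yzz^\top\succ0$, and we claim that
\begin{equation}\label{trace}
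{\rm tr}(B+yzz^\top)^{-q}-{\rm tr}\,B^{-q}\leqslant\frac{z^\top B^{-q-1}z}{\tau}\big\{(1+y\tau)^{-q}-1\big\}.
\end{equation}
Put $\chi_j(y)=z^\top(B+yzz^\top)^{-j}z$, so that $\chi_1(y)=\tau/(1+y\tau)$. The left side of \eqref{trace} has derivative $-q\chi_{q+1}(y)$. The sequence $\chi_j$ is log-convex in $j$, whence
\[
\chi_{q+1}'=-\sum_{j=1}^{q+1}\chi_j\chi_{q+2-j}\geqslant-(q+1)\chi_1\chi_{q+1}.
\]
Thus $(1+y\tau)^{q+1}\chi_{q+1}(y)$ is nondecreasing. Integration from $0$ to $y$ gives \eqref{trace} for either sign of $y$.

Take $q=\lfloor\epsilon^2/(16h)\rfloor\geqslant\epsilon^2/(32h)$ and $B_0=\epsilon I$. Indices with $z_k=0$ can be ignored. Let $\tau_k=z_k^\top B_{k-1}^{-1}z_k$, and place $k$ in $\cB$ if $\tau_k>2h/\epsilon$. Then set
\[
B_k=B_{k-1}+y_kz_kz_k^\top,\qquad y_k=\epsilon+\xi_kI\{k\notin\cB\}.
\]

If $k\notin\cB$, then $q\tau_k\leqslant\epsilon/8$ and $|y_k\tau_k|\leqslant1/(4q)$, so $B_k\succ0$. For $|x|\leqslant1/(4q)$, Taylor's formula gives $(1+x)^{-q}\leqslant1-qx+4q^2x^2$. Given the past, $y_k$ has mean $\epsilon$ and second moment at most $2$. The conditional mean of $(1+y_k\tau_k)^{-q}$ is then at most $1-q\tau_k(\epsilon-8q\tau_k)\leqslant1$. By \eqref{trace}, ${\rm tr}\,B_k^{-q}$ does not increase in conditional mean.

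If $k\in\cB$, then $y_k=\epsilon$ and $(1+y_k\tau_k)^{-q}\leqslant(1+2qh)^{-1}\leqslant1-\epsilon^2/17$. By Jensen's inequality, $z_k^\top B_{k-1}^{-q-1}z_k/\tau_k\geqslant(\tau_k/\|z_k\|^2)^q\geqslant(2/\epsilon)^q$. So the trace falls by at least $(\epsilon^2/17)(2/\epsilon)^q$.

The trace starts at $p\epsilon^{-q}$ and stays positive. Hence $\E|\cB|\leqslant17\epsilon^{-2}p\,2^{-q}$. The matrix inequality follows from $B_N\succ0$.\qed

\medskip
The third lemma controls the loss away from the origin. It uses the Gaussian smoothing argument behind margin bounds (Langford and Shawe-Taylor, 2002).

\begin{lem}\label{lem:margin}
Let $\eta_1,\ldots,\eta_N$ be independent random functions on $\mathbb R$ with $\E\eta_k(t)=0$ for all $t$. Suppose that they are bounded by $M_1$, are $M_1$-Lipschitz, and vanish on $[-r,r]$. For each $\epsilon>0$ there are $c,C,h_0$, depending only on $(M_1,r,\epsilon)$, such that for $h\leqslant h_0$,
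\[
\E\sup_{v\in\mathbb R^p}\Big\{\sum_k\eta_k(z_k^\top v)-\epsilon\|v\|^2\Big\}\leqslant CNe^{-c/h}.
\]
\end{lem}

\noindent{\it Proof}: For constants $\lambda,\tau>0$, let $G\sim N(0,\tau^2I)$ be independent of the $\eta_k$, and put
\[
J(x)=\lambda\sum_k\eta_k(z_k^\top x)-\frac{\lambda^2M_1^2}2\sum_kI\{|z_k^\top x|>r\},\qquad\Xi=\log\E_Ge^{J(G)} .
\]
Hoeffding's lemma gives $\E e^{J(x)}\leqslant1$ for every $x$. Hence $\E e^\Xi\leqslant1$. The variational inequality for relative entropy gives, for all $v$ simultaneously,
\[
\E_GJ(v+G)\leqslant\Xi+\|v\|^2/(2\tau^2).
\]
Let $\epsilon_h=2\exp\{-r^2/(8\tau^2h)\}$, which bounds $\Prob(|z_k^\top G|>r/2)$. At most $4\|v\|^2/r^2$ indices have $|z_k^\top v|>r/2$. For these, $\E_G\eta_k(z_k^\top(v+G))$ is within $M_1\tau\sqrt h$ of $\eta_k(z_k^\top v)$. For the others, $\eta_k(z_k^\top v)=0$ and $\Prob_G(|z_k^\top(v+G)|>r)\leqslant\epsilon_h$. Therefore
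\[
\sum_k\eta_k(z_k^\top v)\leqslant\Big\{\frac{4M_1\tau\sqrt h+2\lambda M_1^2}{r^2}+\frac1{2\lambda\tau^2}\Big\}\|v\|^2+N\epsilon_h\Big(M_1+\frac{\lambda M_1^2}2\Big)+\frac\Xi\lambda .
\]
Choose $\lambda$ small, then $\tau$ large, then $h_0$ small, so that the braces are at most $\epsilon/2$. The left side is zero when $\|v\|^2\leqslant r^2/h$. So the supremum in the lemma is at most $CN\epsilon_h+\{\Xi/\lambda-\epsilon r^2/(2h)\}_+$. Since $\E(\Xi-x)_+\leqslant e^{-x}$, the result follows.\qed

\medskip
We next build a strongly convex loss that is exactly symmetric and agrees with $l$ in most of its terms. Let
\[
\gamma_k=\E g_k''(0),\qquad\xi_k=g_k''(0)-\gamma_k,\qquad A=\sum_k\gamma_kz_kz_k^\top,\qquad r=\min\{a,\gamma/(16M)\}.
\]
Letting $t\to0$ in Lemma \ref{lem:pair} ii) shows that $\gamma_k\geqslant\gamma$, so $\gamma I\preceq A\preceq MI$. The $\xi_k$ are independent and $\cG$-measurable, and $|\xi_k|\leqslant2\|\rho''\|_\infty$. After rescaling them, Lemma \ref{lem:barrier} provides a $\cG$-measurable set $\cB$ such that, with $\xi_k^\circ=\xi_kI\{k\notin\cB\}$,
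\begin{equation}\label{exception}
\sum_k\xi_k^\circ z_kz_k^\top\succeq-\frac\gamma8I,\qquad\E|\cB|\leqslant Cne^{-c/h}.
\end{equation}
The $\xi_k^\circ$ are martingale differences.

Let $\varpi$ be the odd function that equals $\min\{t,(2r-t)_+\}$ for $t\geqslant0$. Define $\cG$-measurable functions $G_k$ by $G_k(0)=W_k\rho(T_k)$, $G_k'(0)=-W_k\rho'(T_k)$ and
\[
G_k''(t)=W_k\rho''(T_k-\varpi(t))\quad(k\notin\cB),\qquad G_k''(t)=\gamma_k\quad(k\in\cB).
\]
Put $\tilde g_k(t)=G_k(\sigma_kt)$ and $\tilde l(\delta)=\sum_k\tilde g_k(z_k^\top\delta)$. For $k\notin\cB$, $\tilde g_k=g_k$ on $[-r,r]$. For every $k$, $\tilde g_k''$ is bounded by $M$ and is $M$-Lipschitz, and
\begin{equation}\label{surrogate}
\tilde g_k'(0)=g_k'(0)=-\psi_k,\qquad|\tilde g_k''(t)-\gamma_k-\xi_k^\circ|\leqslant M|\varpi(t)|\leqslant M\min(r,|t|).
\end{equation}
By \eqref{exception} and \eqref{surrogate}, $\nabla^2\tilde l\succeq(\gamma/2)I$ everywhere, for every choice of the signs. Let $\delta^\ast$ be the minimizer of $\tilde l$, and put $t_k=z_k^\top\delta^\ast$ for $k=1,\ldots,N$ and $A^\ast=\nabla^2\tilde l(\delta^\ast)$.

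\begin{lem}\label{lem:symmetric}
Let $h\leqslant h_0$ and $\|u\|=1$. Put $x=A^{-1}u$, $x^\ast=(A^\ast)^{-1}u$ and $x_k=z_k^\top x$. Then

\noindent i) $\E\delta^\ast=0$ and $\Prob(|u^\top\delta^\ast|>y)\leqslant2e^{-cy^2}$ for $y>0$;

\noindent ii) $\E\sum_kx_k^2t_k^2\leqslant Ch$ and $\E\|x^\ast-x\|^2\leqslant Ch$;

\noindent iii) $\E\big(u^\top\delta^\ast-\sum_kx_k\psi_k\big)^2\leqslant Ch$.
\end{lem}

\noindent{\it Proof}: Condition on $\cG$. Reversing all the signs replaces $\tilde l(\delta)$ by $\tilde l(-\delta)$. So $\delta^\ast$ is an odd function of the signs and has conditional mean zero.

Let $\delta^\ast+\Delta_k$ be the minimizer when $\sigma_k$ alone is reversed, and put $\tau_k=z_k^\top(\delta^\ast+\Delta_k)$. The reversal replaces $\tilde g_k(t)$ by $\tilde g_k(-t)$, so
\[
\nabla\tilde l(\delta^\ast+\Delta_k)=\zeta_kz_k,\qquad\zeta_k=\tilde g_k'(\tau_k)+\tilde g_k'(-\tau_k).
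\]
By \eqref{surrogate},
\begin{equation}\label{zeta}
|\zeta_k+2\psi_k|\leqslant2M\int_0^{|\tau_k|}\varpi(t)\,dt\leqslant C\min(1,|\tau_k|).
\end{equation}
In particular $|\zeta_k|\leqslant C$, and strong convexity gives $\|\Delta_k\|\leqslant C\sqrt h$. Taylor's formula at $\delta^\ast$ yields
\begin{equation}\label{flip}
\zeta_kz_k=A^\ast\Delta_k+\sum_j\Gamma_{jk}z_j,\qquad|\Gamma_{jk}|\leqslant\frac M2(z_j^\top\Delta_k)^2 .
\end{equation}
Let $\mathbf Z$ and $\Delta$ be the matrices with columns $z_k$ and $\Delta_k$; note that $\|\mathbf Z\|=1$. The absolute sum of the $k$th column of $\Gamma$ is at most $M\|\Delta_k\|^2/2\leqslant Ch$. That of the $j$th row is at most $M\|\Delta^\top z_j\|^2/2\leqslant Ch\|\Delta\|^2$. Schur's test therefore gives $\|\Gamma\|\leqslant Ch\|\Delta\|$. Now \eqref{flip} reads
\[
\Delta=(A^\ast)^{-1}\mathbf Z\{{\rm diag}(\zeta_k)-\Gamma\},
\]
so $\|\Delta\|\leqslant C+Ch\|\Delta\|$. For small $h_0$ we conclude that $\|\Delta\|\leqslant C$ and $\|\Gamma\|\leqslant Ch$, whatever the signs.

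We use the following inequality (Boucheron et al., 2013, Theorem 5.3). If the squared changes of a function on $\{-1,1\}^N$ under single sign reversals sum to at most $V$ at every point, then under uniform signs the function exceeds its mean by more than $y$ with probability at most $e^{-y^2/V}$. Here $\sum_k(u^\top\Delta_k)^2\leqslant\|\Delta\|^2\leqslant C$. Applying the inequality to $\pm u^\top\delta^\ast$ proves i).

Part i) gives $\E t_k^2\leqslant Ch$. The $x_k$ are nonrandom and $\sum_kx_k^2=\|x\|^2\leqslant C$, so the first bound in ii) follows. For the second, $\|x^\ast-x\|\leqslant C\|(A^\ast-A)x\|$ and
\[
(A^\ast-A)x=\sum_k\{\tilde g_k''(t_k)-\gamma_k-\xi_k^\circ\}x_kz_k+\sum_k\xi_k^\circ x_kz_k .
\]
The first sum has squared norm at most $M^2\sum_kx_k^2t_k^2$. The second is a martingale sum, with mean squared norm at most $C\sum_kx_k^2\|z_k\|^2\leqslant Ch$.

Finally, $\Upsilon=u^\top\delta^\ast-\sum_kx_k\psi_k$ is odd in the signs. By \eqref{flip}, reversing $\sigma_k$ changes it by
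\[
u^\top\Delta_k+2x_k\psi_k=\zeta_kz_k^\top(x^\ast-x)+x_k(\zeta_k+2\psi_k)-(\Gamma^\top\mathbf Z^\top x^\ast)_k .
\]
We have $|\tau_k|\leqslant|t_k|+Ch$. By \eqref{zeta}, the squares of these changes sum to at most
\[
C\Big(\|x^\ast-x\|^2+\sum_kx_k^2t_k^2+h^2\Big).
\]
The Efron-Stein inequality given $\cG$, followed by ii), proves iii).\qed

\begin{lem}\label{lem:coupling}
For $h\leqslant h_0$, $\E\|\hat\delta-\delta^\ast\|^2\leqslant Cne^{-c/h}$.
\end{lem}

\noindent{\it Proof}: Let $\chi$ be the continuous piecewise linear function that equals $1$ for $2r\leqslant|t|\leqslant t_0$, equals $0$ for $|t|\leqslant r$ and $|t|\geqslant2t_0$, and interpolates in between. Put
\[
\eta_k(t)=\chi(t)\{\phi_k(t)-\E\phi_k(t)-\xi_kt^2\}.
\]
These functions meet the conditions of Lemma \ref{lem:margin}. We claim that, for all $t$,
\begin{equation}\label{pointwise}
\phi_k(t)\geqslant(7\gamma/8+\xi_k^\circ)t^2+\eta_k(t)-CI\{k\in\cB\}.
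\end{equation}
By Lemma \ref{lem:pair}, $\chi\phi_k\geqslant\eta_k+\chi(\gamma+\xi_k)t^2$. Where $\chi<1$ there are two possibilities. If $|t|\leqslant2r$, then $\phi_k(t)\geqslant\{g_k''(0)-2Mr\}t^2\geqslant(7\gamma/8+\xi_k)t^2$. If $|t|\geqslant t_0$, then $\phi_k(t)\geqslant(\gamma+|\xi_k|)t^2$. Adding $\chi\phi_k$ and $(1-\chi)\phi_k$ proves \eqref{pointwise} for $k\notin\cB$. For $k\in\cB$ and $|t|\leqslant2t_0$, dropping $\xi_kt^2$ costs only a constant. For $|t|>2t_0$, we have $\eta_k(t)=0$ and $\phi_k(t)\geqslant\gamma t^2$. This proves the claim.

Sum \eqref{pointwise} over $k$, use \eqref{exception}, and apply Lemma \ref{lem:margin} to the $-\eta_k$ with $\epsilon=\gamma/4$. We obtain a variable $U_1\geqslant0$ with $\E U_1\leqslant Cne^{-c/h}$ such that
\begin{equation}\label{uniform}
\sum_k\phi_k(z_k^\top v)\geqslant\frac\gamma2\|v\|^2-U_1\qquad\mbox{for all }v\in\mathbb R^p .
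\end{equation}

Call $k$ exceptional if $k\in\cB$ or $|t_k|>r$. Let $U_2$ be the sum of $t_k^2$ over the exceptional indices. Then $U_2\leqslant r^2|\cB|+\sum_kt_k^2I\{|t_k|>r\}$. Lemma \ref{lem:symmetric} gives $\Prob(|t_k|>y)\leqslant2e^{-cy^2/h}$, so $\E U_2\leqslant Cne^{-c/h}$. The difference $g_k'(t_k)-\tilde g_k'(t_k)$ vanishes unless $k$ is exceptional, and is always at most $2M|t_k|$ in absolute value. Since $\nabla\tilde l(\delta^\ast)=0$, it follows that $\|\nabla l(\delta^\ast)\|\leqslant2MU_2^{1/2}$.

Now take $v=\hat\delta-\delta^\ast$ and $v_k=z_k^\top v$. In case (a), $\nabla l(\hat\delta)=0$. In case (b), $l(\hat\delta)\leqslant l(\delta^\ast)$. In either case \eqref{phi} shows that
\[
\sum_k\phi_k(v_k;t_k)\leqslant2\|v\|\,\|\nabla l(\delta^\ast)\|\leqslant4MU_2^{1/2}\|v\| .
\]
Both $g_k''$ and $g_k'$ are $M$-Lipschitz. The two forms in \eqref{phi} therefore give
\[
|\phi_k(v_k;t_k)-\phi_k(v_k)|\leqslant\min\{M|t_k|v_k^2,\ 4M|t_k||v_k|\}.
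\]
Use the first bound when $|t_k|\leqslant r$, and the second otherwise. Together with \eqref{uniform}, this yields
\[
\frac\gamma2\|v\|^2-U_1\leqslant\frac\gamma{16}\|v\|^2+8MU_2^{1/2}\|v\| .
\]
Hence $\|v\|^2\leqslant C(U_1+U_2)$, and the lemma follows.\qed

\medskip
\noindent{\it Proof of Theorem \ref{thm1}}: For a unit vector $u$, write $u^\top\hat\delta=u^\top\delta^\ast+u^\top(\hat\delta-\delta^\ast)$. By Lemma \ref{lem:symmetric}, the first term has mean zero and bounded variance. It differs from $u^\top A^{-1}\sum_kz_k\psi_k$ by at most $C\sqrt h$ in root mean square. By Lemma \ref{lem:coupling}, the second term has root mean square at most $C\sqrt n\,e^{-c/h}$. Since $\hat\beta-\beta_0=Q^{-1/2}\hat\delta$ and $A_n=Q^{1/2}AQ^{1/2}$, all three assertions follow from \eqref{scale}.\qed

\medskip
\noindent{\it Proof of Theorem \ref{thm2}}: The statistic is unchanged by the linear reparametrization, so we work with $\hat\delta$ and a unit vector $u$. Choose $c_1$ so that each of the terms $ne^{-c/h}$ that occur tends to zero.

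The $\psi_k$ are independent and bounded, with mean zero. By \eqref{region},
\[
\E\psi_k^2\geqslant\iint\omega\Big(o_k+\frac{\varepsilon+\varepsilon'}2\Big)^2\rho'\Big(\frac{\varepsilon-\varepsilon'}2\Big)^2F(d\varepsilon)F(d\varepsilon').
\]
In case (a), this is at least $2f_0^2\int\omega^2\int\rho'^2$. In case (b), restrict the integral to $[-b,b]^2$, where $\omega\geqslant1/4$. The function $\rho'$ has finitely many zeros in $[-a,a]$ and $F$ is continuous, so we again get a positive bound that is free of $k$ and $n$. Thus $\varsigma^2=\sum_kx_k^2\E\psi_k^2$ is bounded away from zero. Also $\max_k|x_k|\leqslant C\sqrt h\to0$. Lyapunov's theorem and Lemmas \ref{lem:symmetric} and \ref{lem:coupling} show that $u^\top\hat\delta/\varsigma$ converges in distribution to $N(0,1)$.

With probability tending to one, $\cB$ is empty, $\max_k|t_k|\leqslant r/2$, and $\|\hat\delta-\delta^\ast\|\leqslant1$. On this event, $\max_k|z_k^\top\hat\delta|\leqslant r/2+\sqrt h<r$ for large $n$. Then $\hat\delta$ is a stationary point of $\tilde l$, and so it equals $\delta^\ast$. The estimated variance becomes $\hat\varsigma^2=\sum_k(z_k^\top x^\ast)^2g_k'(t_k)^2$, with $|g_k'(t_k)|\leqslant M$. By the triangle inequality and Lemma \ref{lem:symmetric} ii),
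\[
\Big|\hat\varsigma-\Big(\sum_kx_k^2\psi_k^2\Big)^{1/2}\Big|\leqslant M\|x^\ast-x\|+M\Big(\sum_kx_k^2t_k^2\Big)^{1/2}=O_p(\sqrt h).
\]
Finally, $\sum_kx_k^2\psi_k^2$ has mean $\varsigma^2$ and variance at most $C\sum_kx_k^4\leqslant Ch$. Hence $\hat\varsigma/\varsigma\to1$ in probability.\qed

\medskip
\noindent{\it Proof of Theorem \ref{thm3}}: Apply Lemma \ref{lem:symmetric} i) to the $p$ normalized columns of $Q^{-1/2}$ and take a union bound. Apply Markov's inequality to Lemma \ref{lem:coupling}. By \eqref{scale}, with probability at least $1-\eta$,
\[
\max_j|\hat\beta_j-\beta_{0,j}|/s_j\leqslant C\big[\{\log(4p/\eta)/n\}^{1/2}+\eta^{-1/2}e^{-c/h}\big]\leqslant\lambda .
\]
This gives i). For ii), take $\eta=1/n$, and decrease $c_1$ if necessary so that $e^{-c/h}\leqslant1/n$. On the event $\mathcal M_\lambda=\mathcal M^\ast$, the refitted estimator is the estimator for the true submodel. Deleting covariates preserves \eqref{pairing} and does not increase the leverages, so Theorem \ref{thm2} applies to that submodel.\qed

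\subsection{Proof of the lower bound}

Here $h$ has its original meaning. Let $f$ be as in Theorem \ref{thm4}, of degree $d\geqslant1$ on $[-2w,2w]$. For $|\theta|\leqslant b$, put
\[
P(\theta)=\int_{-w}^wf(y-\theta)\,dy,\qquad f_\theta(y)=f(y-\theta)/P(\theta)\quad(|y|<w).
\]
Then $0<P(\theta)\leqslant1$, and $P$ is a polynomial of degree exactly $d$. Denote its leading coefficient by $\zeta\ne0$. Theorem \ref{thm4} rests on the next lemma, which is a moment-matching construction in the tradition of Lepski et al. (1999).

\begin{lem}\label{lem:priors}
There is $\tau_0\in(0,b]$ with the following property. For $0<\tau\leqslant\tau_0$ and every integer $T\geqslant2$, there are distributions $\pi_{\rm e},\pi_{\rm o}$ on $[-\tau,\tau]$ such that

\noindent i) $\int\prod_{i=1}^mf_\theta(y_i)\,\pi(d\theta)$ is the same for $\pi=\pi_{\rm e}$ and $\pi=\pi_{\rm o}$, for all $m\leqslant T$ and all $y_i\in(-w,w)$;

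\noindent ii) their means differ by at least $(\tau/e)^{dT+1}|\zeta|^T$;

\noindent iii) their variances are at most $16\tau^2/T$.
\end{lem}

\noindent{\it Proof}: Let $J=dT+1$ and $\theta_j=\tau(2j/J-1)$ for $j=0,\ldots,J$. If $q$ is a polynomial of degree at most $J$, with coefficient $q_J$ at $\theta^J$, then its $J$th finite difference gives
\begin{equation}\label{difference}
\sum_{j=0}^J(-1)^{J-j}\binom Jjq(\theta_j)=J!\,(2\tau/J)^Jq_J .
\end{equation}
Give $\theta_j$ the weight $\binom JjP(\theta_j)^T$. Taking $q=P^T$ in \eqref{difference} shows that the even and the odd indices carry the same total weight. This total is at most $2^{J-1}$. Normalize the two sets of weights to obtain $\pi_{\rm e}$ and $\pi_{\rm o}$. The choice $q(\theta)=P(\theta)^{T-m}\prod_{i\leqslant m}f(y_i-\theta)$, which has degree $J-1$, proves i). The choice $q(\theta)=\theta P(\theta)^T$, together with $J!\geqslant(J/e)^J$, proves ii).

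For iii), let $\bar\pi_j$ be the mass of $(\pi_{\rm e}+\pi_{\rm o})/2$ at $\theta_j$, and set $\bar\pi_j=0$ outside $0\leqslant j\leqslant J$. The second difference of $\log\binom Jj$ is
\[
\log\frac j{j+1}+\log\frac{J-j}{J-j+1}\leqslant-\frac4{J+2}\leqslant-\frac2J .
\]
The second difference of $T\log P(\theta_j)$ is at most $CT\tau^2/J^2\leqslant1/J$ if $\tau_0$ is small. So $\log\bar\pi_j$ has second differences at most $-1/J$. If $j_0$ is a mode, then $\bar\pi_{j_0+i+1}\leqslant e^{-i/J}\bar\pi_{j_0+i}$ for $i\geqslant0$. Since $1-e^{-i/J}\geqslant i/(2J)$ for $i\leqslant J$,
\[
\sum_{i\geqslant0}i^2\bar\pi_{j_0+i}\leqslant2J\sum_{i\geqslant0}i(\bar\pi_{j_0+i}-\bar\pi_{j_0+i+1})=2J\sum_{i\geqslant1}\bar\pi_{j_0+i}.
\]
The same holds to the left of $j_0$. Hence $\sum_j(\theta_j-\theta_{j_0})^2\bar\pi_j\leqslant8\tau^2/J$. Each of $\pi_{\rm e}$ and $\pi_{\rm o}$ has masses at most $2\bar\pi_j$, and iii) follows.\qed

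\medskip
\noindent{\it Proof of Theorem \ref{thm4}}: Split the observations into $p+1$ groups whose sizes $n_g$ differ by at most one. With $T=\lceil n/(p+1)\rceil$, we have $T/2\leqslant n_g\leqslant T\leqslant2n/p$. Choose disjoint collections $\mathcal I_+$ and $\mathcal I_-$ of $\lfloor(p+1)/2\rfloor$ groups each.

Let the first covariate equal $\pm\varrho/n_g$ on a group $g\in\mathcal I_\pm$, and zero on any remaining group. Choose $\varrho>0$ so that $\sum_iX_{i1}^2=n$. This covariate sums to zero. Also $\varrho\asymp T\asymp n/p$ and $\max_i|X_{i1}|\leqslant C$, with absolute constants. Complete it to a basis, orthonormal for $n^{-1}\sum_i$, of the $p$-dimensional space of centred vectors that are constant on groups. Then $\Sigma=I$ and $h\leqslant\max_gn_g^{-1}\leqslant4p/n$. The parameters $(\alpha,\beta)$ correspond one-to-one to the values $\theta_g$ of the regression function on the groups, and
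\[
\beta_1=\frac\varrho n\Big(\sum_{g\in\mathcal I_+}\theta_g-\sum_{g\in\mathcal I_-}\theta_g\Big).
\]

Consider two priors under which the $\theta_g$ are independent. Under the first, all have distribution $\pi_{\rm e}$. Under the second, those in $\mathcal I_+$ have distribution $\pi_{\rm o}$ instead. By Lemma \ref{lem:priors} i), the data have exactly the same distribution under both. The prior mean of $\beta_1$ is zero under the first. Under the second it is a number $\lambda_1$ with $|\lambda_1|\geqslant c(\tau/e)^{dT+1}|\zeta|^T$. Under both priors, $|\beta_1|\leqslant\tau$ by the Cauchy-Schwarz inequality, and
\[
{\rm Var}(\beta_1)\leqslant(\varrho/n)^2(p+1)\,16\tau^2/T\leqslant C\tau^2/n .
\]

Put $\lambda=\lambda_1+{\rm sgn}(\lambda_1)\tau n^{-1/2}$. Modify the first prior by replacing $\beta_1$ with $0$, and the second by replacing $\beta_1$ with $\lambda$. Leave the other parameters as drawn. In each case the change $\Delta$ in $\beta_1$ satisfies $|\Delta|\leqslant3\tau$ and $\E|\Delta|\leqslant C\tau n^{-1/2}$. The new regression function is bounded by $C\tau$, so {\it C2} holds with $m_i=0$ if $\tau$ is small.

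On $|\theta|\leqslant b$, $|y|<w$, the density $f_\theta(y)$ is bounded below and is Lipschitz in $\theta$. So the Kullback-Leibler divergence of $f_\theta$ from $f_{\theta'}$ is at most $C(\theta-\theta')^2$. Changing $\beta_1$ by $\Delta$ therefore produces a divergence of at most $Cn\Delta^2$ for the whole sample. By Pinsker's inequality and convexity, each modification moves the distribution of the data by at most $C\sqrt n\,\E|\Delta|\leqslant C\tau$ in total variation.

None of these constants depends on $\tau$. Fix $\tau$ so small that the two distances add up to at most $\eta$. Since $T\leqslant2n/p$, we then have $|\lambda|\geqslant c(n^{-1/2}+e^{-Cn/p})$.\qed

\medskip
\noindent{\it Proof of Corollary \ref{cor1}}: Theorem \ref{thm4} with $\eta=1/2$ gives $\mathcal R(n,p)\geqslant|\lambda|/8$. For designs with $h\leqslant h_0$, the upper bound follows from Proposition \ref{pro1} and \eqref{risk}. For the other designs, $n/p\leqslant4/h_0$. The least squares regression of the $m_i$ on the $X_i$ then suffices, because by {\it C2} it estimates $\beta_{0,1}$ to within $b$. The remaining statements follow from the two bounds.\qed

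\section*{References}

\begin{enumerate}[{[}1{]}]
\item Allen-Zhu, Z., Liao, Z., and Orecchia, L. (2015), Spectral sparsification and regret minimization beyond matrix multiplicative updates, {\it Proceedings of the 47th ACM Symposium on Theory of Computing}.
\item Batson, J., Spielman, D. A., and Srivastava, N. (2012), Twice-Ramanujan sparsifiers, {\it SIAM Journal on Computing}, 41, 1704-1721.
\item Bhattacharya, P. K., Chernoff, H., and Yang, S. S. (1983), Nonparametric estimation of the slope of a truncated regression, {\it The Annals of Statistics}, 11, 505-514.
\item Bonhomme, S., Jochmans, K., and Weidner, M. (2026), A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models, arXiv:2412.10304.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013), {\it Concentration Inequalities}, Oxford University Press, Oxford.
\item Chernozhukov, V., Fern\'andez-Val, I., Hahn, J., and Newey, W. (2013), Average and quantile effects in nonseparable panel models, {\it Econometrica}, 81, 535-580.
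\item Croux, C., Rousseeuw, P. J., and H\"ossjer, O. (1994), Generalized S-estimators, {\it Journal of the American Statistical Association}, 89, 1271-1281.
\item Daskalakis, C., Gouleakis, T., Tzamos, C., and Zampetakis, M. (2019), Computationally and statistically efficient truncated regression, {\it Conference on Learning Theory}; arXiv:2010.12000.
\item Daskalakis, C., Rohatgi, D., and Zampetakis, M. (2020), Truncated linear regression in high dimensions, {\it Advances in Neural Information Processing Systems}, 33; arXiv:2007.14539.
\item Efron, B., and Petrosian, V. (1999), Nonparametric methods for doubly truncated data, {\it Journal of the American Statistical Association}, 94, 824-834.
\item Honor\'e, B. E. (1992), Trimmed LAD and least squares estimation of truncated and censored regression models with fixed effects, {\it Econometrica}, 60, 533-565.
\item Honor\'e, B. E., and Powell, J. L. (1994), Pairwise difference estimators of censored and truncated regression models, {\it Journal of Econometrics}, 64, 241-278.
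\item Huber, P. J. (1973), Robust regression: asymptotics, conjectures and Monte Carlo, {\it The Annals of Statistics}, 1, 799-821.
\item Kouridakis, A., Mehrotra, A., Kalavasis, A., and Caramanis, C. (2026), Linear regression with unknown truncation beyond Gaussian features, arXiv:2602.12534.
\item Langford, J., and Shawe-Taylor, J. (2002), PAC-Bayes and margins, {\it Advances in Neural Information Processing Systems}, 15.
\item Lee, M.-J. (1993), Quadratic mode regression, {\it Journal of Econometrics}, 57, 1-19.
\item Lei, L., Bickel, P. J., and El Karoui, N. (2018), Asymptotics for high dimensional regression M-estimates: fixed design results, {\it Probability Theory and Related Fields}, 172, 983-1079.
\item Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), On estimation of the $L_r$ norm of a regression function, {\it Probability Theory and Related Fields}, 113, 221-253.
\item Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2024), When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators, arXiv:2411.02909.
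\item Mammen, E. (1989), Asymptotics with increasing dimension for robust regression with applications to the bootstrap, {\it The Annals of Statistics}, 17, 382-400.
\item Marcus, A. W., Spielman, D. A., and Srivastava, N. (2018), Interlacing families IV: bipartite Ramanujan graphs of all sizes, {\it SIAM Journal on Computing}, 47, 2488-2509; arXiv:1505.08010.
\item Powell, J. L. (1986), Symmetrically trimmed least squares estimation for Tobit models, {\it Econometrica}, 54, 1435-1460.
\item Ying, Z., Yu, W., Zhao, Z., and Zheng, M. (2020), Regression analysis of doubly truncated data, {\it Journal of the American Statistical Association}, 115, 810-821.
\item Zheng, M., Lin, C., and Yu, W. (2021), Variable selection in doubly truncated regression, arXiv:2110.10393.
\end{enumerate}

\end{document}
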